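# Optimal Matrix-Mimetic Tensor Algebras for Moving Fronts: A Trichotomy of Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of a truncated tensor SVD under the $\star_{\mathbf M}$-product depends on the transformation $\mathbf M$, and Newman and Keegan found that learning $\mathbf M$ improves the compression of parametric wave simulations. We determine, up to constants, how much a globally optimal transformation can gain on space–time–parameter data with a moving front. The answer depends on the geometry of the front, which is one of three types. For a jump discontinuity, the optimal error at $t$-rank $k$ is of order $k^{-1/2}$, of order $k^{-1}$, or smaller than every power of $k$. In the first case, no algebra improves on the familiar Kolmogorov rate. In the second, one explicit fast transform attains the optimal rate for every front, and the identity, Fourier, and cosine transforms do not. In the third, a convolution algebra in a warped parameter is optimal. We obtain sharp rates for every order of singularity and for the total number of stored singular triplets. The lower bounds cover all well-conditioned transformations, including complex and redundant ones. For wave equations parameterized by a smoothly weighted wave speed, a Mellin transform gives superalgebraic convergence for arbitrary square-integrable initial data.

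## 1. Introduction

The $\star_{\mathbf M}$-product turns third-order tensors into matrices over an algebra of tubes [10, 12]. For each orthogonal $\mathbf M$, the associated tensor SVD ($t$-SVDM) satisfies an Eckart–Young theorem [11]. Newman and Keegan [17] proposed to optimize the algebra as well, by solving

$$
\min_{\mathbf M\in\mathcal O_{n_3}}\ \|\mathcal A-\mathcal A_k(\mathbf M)\|_F, \tag{1.1}
$$

where $\mathcal A_k(\mathbf M)$ is the $t$-SVDM truncated at $t$-rank $k$. On a snapshot tensor of the wave equation, indexed by space, time, and wave speed, their method lowered the relative error at $k=2$ from $0.184$ for the best heuristic to $0.122$.

That experiment raises two questions. Does the optimal algebra improve only a constant, or does it change the rate of convergence? And what is the optimal algebra? These questions matter most for data with moving fronts, where the matrix SVD converges slowly. For a jump, its error decays like $k^{-1/2}$, which is known as the Kolmogorov barrier [6, 18]. Local optimization cannot answer them, because (1.1) is nonconvex and gives no certificate of global optimality. In this paper we answer both for moving fronts, up to constant factors in the error.

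### 1.1 Our Contributions

A sensor at position $x$ sees a front pass along a curve $\mu=\varphi(x,t)$ in the plane of time $t$ and parameter $\mu$. Our main result (Theorem 3.1) shows that this family of curves determines the optimal rate. For a jump, the errors are as follows, where $R$ is the total number of singular triplets stored.

| Type | The sensor curves | $t$-rank $k$ | Implicit rank $R$ | Attained by |
|---|---|---|---|---|
| crossing | cross one another | $k^{-1/2}$ | $R^{-1/4}$ | Fourier |
| curved | solve one nonseparable ODE | $k^{-1}$ | $R^{-1/3}$ | fixed wave packets |
| flat | solve one separable ODE | $O(k^{-N})$ for all $N$ | $R^{-1/2}$ | warped Fourier |

Each finite exponent comes with a matching lower bound over all transformations. The types exhaust the analytic fronts with connected level sets (Lemma 2.5), and all three arise in elementary wave problems (Section 6.1).

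On a curved front, the optimal algebra needs only the square root of the $t$-rank required by the identity, Fourier, and cosine transforms (Proposition 3.3). The transform that achieves this is independent of the data and can be applied in $O(n\log n)$ operations per tube. For the wave equation of [17], we identify a superalgebraically convergent algebra that is independent of the domain, the medium, and the initial data (Theorem 6.4).

### 1.2 Related Work

Kilmer, Horesh, Avron, and Newman [11] compare the $t$-SVDM with matrix and classical tensor decompositions. Mor and Avron [16] extend the theory to tubes in a Hilbert space with a fixed basis. Learned transformations appear in [13, 17]. Rates for classical tensor formats are known for smooth functions [7] and point singularities [15]. We are not aware of an earlier sharp rate for (1.1) on a class of PDE solutions. Existing remedies for moving fronts, such as the shifted proper orthogonal decomposition (POD) [20] and others surveyed in [8], often deform the spatial variable. Here only the parameter mode is transformed, and the transformation is linear.

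Our tools come from harmonic analysis. The wave packets combine local cosine bases [3, 14] with the parabolic scaling of Córdoba and Fefferman [4], as in the wave atoms of Demanet and Ying [5]. The crossing condition is the rotational curvature of Phong and Stein [19], and its estimate is the usual one for Radon transforms.

The distinction between curved and flat is Blaschke's curvature of a three-web [1]. Joly, Métivier, and Rauch [9] and Christ [2] showed that this curvature makes trilinear forms smoothing, in Christ's case with an unspecified power. We need a Schatten-norm estimate with the exact power. Its proof uses a four-point change of variables in the spirit of Tao's work on expanding polynomials [21].

### 1.3 Outline of the Paper

Section 2 introduces snapshot fields and classifies fronts. Section 3 states the main results. Section 4 constructs the transformations, and Section 5 proves their optimality. Section 6 treats wave problems, and Section 7 concludes. Two technical proofs are in the appendices.

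## 2. Background and Notation

We first pass from tensors to functions, so that rates do not depend on a mesh. We then define fronts and their types.

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when both inequalities hold. Constants may depend on the field and on an arbitrary integer $N$, but not on ranks or frequencies. The $L^2$ norm is $\|\cdot\|$. We put $\langle\xi\rangle=1+|\xi|$ and $|y|_{\mathbb T}=\operatorname{dist}(y,2\pi\mathbb Z)$.

### 2.1 Tensor Algebras for Snapshot Fields

For $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3}$, the *$t$-rank* under $\mathbf M$ is the largest rank of a frontal slice of $\mathcal A\times_3\mathbf M$. The *implicit rank* is the sum of these ranks [11, 17].

A *snapshot field* is a function $u\in L^2(\mathbb R^{d+1}\times I)$ of $z=(x,t)\in\mathbb R^d\times\mathbb R$ and $\mu\in I=(0,2\pi)$. A row of $\mathbf M$ becomes a function $\psi\in L^2(I)$, with transformed slice

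$$
u[\psi](x,t)=\int_I u(x,t,\mu)\psi(\mu)\,d\mu .
$$

We regard a slice $S$ as the kernel of a Hilbert–Schmidt operator. Let $\operatorname{tail}_r(S)$ be its $L^2$ distance to the kernels of rank at most $r$, and let $\|S\|_{\mathsf S_4}$ be the $\ell^4$ norm of its singular values. Then

$$
\|S\|_{\mathsf S_4}^4=\iint\Big|\int \overline{S(x,t)}\,S(x,t+v)\,dx\Big|^2dt\,dv,
\qquad
\operatorname{tail}_r(S)^2\ge\|S\|^2-\sqrt r\,\|S\|_{\mathsf S_4}^2 . \tag{2.1}
$$

The inequality is Cauchy–Schwarz applied to the $r$ largest squared singular values.

**Definition 2.1 (transformations and errors).** A *transformation with condition number at most $\kappa$* is a real or complex sequence $\Psi=(\psi_j)$ such that

$$
\|f\|^2\le\sum_j\Big|\int_I f\psi_j\Big|^2\le\kappa^2\|f\|^2\qquad\text{for all } f\in L^2(I).
$$

Its errors at $t$-rank $k$ and at implicit rank $R$ are

$$
E_k(u,\Psi)=\inf_{\sup_j\operatorname{rank}X[\psi_j]\le k}\|u-X\|,
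\qquad
\widetilde E_R(u,\Psi)=\inf_{\sum_j\operatorname{rank}X[\psi_j]\le R}\|u-X\|.
$$

For an orthonormal basis, $E_k(u,\Psi)^2=\sum_j\operatorname{tail}_k(u[\psi_j])^2$. This is the squared error of the truncated $t$-SVDM.

### 2.2 Moving Fronts

**Definition 2.2 (front field).** Let $\Omega\subset\mathbb R^{d+1}$ be open. Let $\varphi:\Omega\to I$ be smooth, with $\varphi_t\ne0$ and $\nabla_x\varphi\ne0$ everywhere. A *front field of order $s>0$* is

$$
u=u_0+u_1,\qquad u_1(z,\mu)=b(z,\mu)\,(\mu-\varphi(z))_+^{\,s-1/2},
$$

where $u_0\in C_c^\infty(\mathbb R^{d+1}\times I)$ and $b\in C_c^\infty(\Omega\times I)$ are real. We require the set $\Omega_0=\{z:b(z,\varphi(z))\ne0\}$ to be nonempty.

A jump has order $s=1/2$ and a kink has order $s=3/2$. The compact supports correspond to observing the solution through a smooth window. Section 6.3 treats sharp parameter windows. We write $K\subset\Omega$ for the projection of $\operatorname{supp}b$.

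**Lemma 2.3 (Fourier transform of a front).** For $\xi\in\mathbb R$,

$$
(2\pi)^{-1/2}\int_Iu_1(z,\mu)e^{-i\xi\mu}\,d\mu=e^{-i\xi\varphi(z)}\sigma(z,\xi),
$$

where $\sigma$ vanishes for $z\notin K$ and satisfies

$$
|\partial_z^\alpha\partial_\xi^j\sigma(z,\xi)|\le C_{\alpha,j}\langle\xi\rangle^{-s-1/2-j}. \tag{2.2}
$$

On each compact subset of $\Omega_0$, we also have $|\sigma(z,\xi)|\gtrsim|\xi|^{-s-1/2}$ for large $|\xi|$.

Appendix A gives the standard proof.

### 2.3 Three Types of Front

The sensor curves $t\mapsto\varphi(x,t)$ locally solve a common ordinary differential equation when

$$
\text{near each point of }\Omega,\qquad \varphi_t=F(t,\varphi)\quad\text{for some smooth }F. \tag{2.3}
$$

**Definition 2.4 (types).** A front field has one of the following types, with exponent $\theta$, if the stated condition holds.

- *Crossing* ($\theta=1$): $\nabla_x\varphi$ and $\nabla_x\varphi_t$ are linearly independent at some $z_0\in\Omega_0$.
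- *Curved* ($\theta=\frac12$): condition (2.3) holds, and $\partial_t\partial_\mu\log|F|\ne0$ at $(t_0,\varphi(z_0))$ for some $z_0=(x_0,t_0)\in\Omega_0$.
- *Flat* ($\theta=0$): $\nabla_x\partial_t(h\circ\varphi)=0$ on $\Omega$ for some smooth $h$ with $h'>0$ on an interval containing $\varphi(\Omega)$.

**Lemma 2.5 (classification).** The types are mutually exclusive. If $\varphi$ is real analytic, and $\Omega$ and the level sets of $\varphi$ are connected, then one of them holds.

*Proof.* A flat front locally has $h\circ\varphi=\alpha(x)+\beta(t)$. It therefore satisfies (2.3) with $F=\beta'(t)/h'(\mu)$, and is not curved. Condition (2.3) gives $\nabla_x\varphi_t=F_\mu\nabla_x\varphi$, which excludes crossing.

Now assume the additional hypotheses, and suppose the front is neither crossing nor curved. The two gradients are parallel on the open set $\Omega_0$, hence on $\Omega$. Thus $\nabla_x\varphi_t=\gamma\,\varphi_t\nabla_x\varphi$ for an analytic function $\gamma$. For fixed $t$, the function $\varphi_t$ is locally constant on the level sets of $\varphi(\cdot,t)$. This proves (2.3), with $\gamma=(\partial_\mu\log|F|)(t,\varphi)$.

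Since the front is not curved, $d\gamma\wedge d\varphi=0$ on $\Omega_0$, hence on $\Omega$. The level sets are connected, so $\gamma=\gamma_0\circ\varphi$ for a smooth $\gamma_0$. Choose $h$ with $h''+\gamma_0h'=0$ and $h'>0$. Then

$$
\nabla_x\partial_t(h\circ\varphi)=(h''+\gamma_0h')(\varphi)\,\varphi_t\nabla_x\varphi=0. \qquad\square
$$

## 3. Optimal Tensor Algebras

We state the main theorem for fields, transfer it to the finite problem (1.1), and compare it with standard transformations. When $\theta=0$, an upper bound $k^{-s/\theta}$ means $O(k^{-N})$ for every $N$.

**Theorem 3.1 (trichotomy of optimal rates).** Let $u$ be a front field of order $s$ and type $\theta\in\{1,\frac12,0\}$.

**(a)** There is an explicit real orthonormal basis $\Psi^*$ such that, for all $k,R\ge1$,

$$
E_k(u,\Psi^*)\lesssim k^{-s/\theta},\qquad \widetilde E_R(u,\Psi^*)\lesssim R^{-s/(1+\theta)}.
$$

One basis serves all crossing fronts, and one serves all curved fronts. For flat fronts, $\Psi^*$ is a Fourier basis in the variable $h(\mu)$.

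**(b)** For each $\kappa\ge1$ there is $c=c(u,\kappa)>0$ such that every transformation $\Psi$ with condition number at most $\kappa$ satisfies, for all $k,R\ge1$,

$$
E_k(u,\Psi)\ge c\,k^{-s/\theta}\quad(\text{if }\theta>0),\qquad \widetilde E_R(u,\Psi)\ge c\,R^{-s/(1+\theta)}.
$$

In particular, $\Psi$ may be chosen with full knowledge of $u$ and of the rank.

For the finite problem, take real spaces $V_1\subset L^2(\mathbb R^d)$, $V_2\subset L^2(\mathbb R)$, and $V_3\subset L^2(I)$, of dimensions $n_1,n_2,n_3$, each with an orthonormal basis.

**Corollary 3.2 (global optimum of $\star_{\mathbf M}$-optimization).** Let $\mathcal A$ be the coefficient tensor of any $u_\delta\in V_1\otimes V_2\otimes V_3$ with $\|u-u_\delta\|\le\delta$. Then

$$
c\,k^{-s/\theta}-\delta\ \le\ \min_{\mathbf M\in\mathcal O_{n_3}}\|\mathcal A-\mathcal A_k(\mathbf M)\|_F\ \le\ C\big(k^{-s/\theta}+n_3^{-s}\big)+\delta,
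$$

where the lower bound is asserted for $\theta>0$. The constants do not depend on the discretization.

*Proof.* Let $(v_l)$ be the basis of $V_3$. The rows of an orthogonal $\mathbf M$ define another orthonormal basis of $V_3$. Extend it to $L^2(I)$ and apply Theorem 3.1(b) to obtain the lower bound.

For the upper bound, let $X_j$ be a best rank-$k$ approximation of $u[\psi_j^*]$, projected onto $V_1\otimes V_2$. The projection does not increase rank and fixes $u_\delta$. Put $X=\sum_{j\le n_3}X_j\psi_j^*$. Estimate (4.3) below gives $\|u[\psi_j^*]\|\lesssim j^{-s-1/2}$, so

$$
\|u_\delta-X\|\le\delta+C(k^{-s/\theta}+n_3^{-s}).
$$

Let $\mathbf A$ be the mode-3 unfolding of $\mathcal A$, and let row $j$ of $\mathbf Y$ hold the coefficients of $X_j$. The matrix $\mathbf C=(\langle\psi_j^*,v_l\rangle)_{j,l\le n_3}$ is a contraction. If $\mathbf M$ is an orthogonal polar factor of $\mathbf Y\mathbf A^\top$, then

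$$
\langle u_\delta,X\rangle=\langle\mathbf C,\mathbf Y\mathbf A^\top\rangle\le\|\mathbf Y\mathbf A^\top\|_*=\langle\mathbf M\mathbf A,\mathbf Y\rangle,
$$

where $\|\cdot\|_*$ is the nuclear norm. Hence $\|\mathbf M\mathbf A-\mathbf Y\|_F\le\|u_\delta-X\|$, and each row of $\mathbf Y$ represents a matrix of rank at most $k$. $\square$

For example, cell averages of a jump on a grid of width $1/n$ have $\delta\lesssim n^{-1/2}$. For small $\varepsilon\ge Cn^{-1/2}$, the least $t$-rank that achieves error $\varepsilon$ is then of order $\varepsilon^{-2}$, $\varepsilon^{-1}$, or $\varepsilon^{-o(1)}$, according to the type.

**Proposition 3.3 (standard transformations).** Let $u$ be a front field of order $s$.

**(a)** The identity transformation satisfies $\int_I\operatorname{tail}_k(u(\cdot,\mu))^2\,d\mu\gtrsim k^{-2s}$.

**(b)** If $\nabla_x\varphi_t\ne0$ somewhere in $\Omega_0$, then the complex Fourier, real Fourier, and cosine bases satisfy $E_k\gtrsim k^{-s}$ and $\widetilde E_R\gtrsim R^{-s/2}$.

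Part (a) allows a separate spatial basis for each parameter, so it also bounds the error of matrix POD from below. The hypothesis of (b) holds for every crossing or curved front. The proof is in Section 5.3.

## 4. Constructing the Transformations

We show that the $j$-th transformed slice has size $j^{-s-1/2}$ and, after removal of a phase depending only on time, oscillates at rate $j^\theta$. Truncation in time then gives Theorem 3.1(a).

### 4.1 The Three Bases

Let $\operatorname{cas}y=\cos y+\sin y=\operatorname{Re}((1+i)e^{-iy})$. The functions $H_n(\mu)=(2\pi)^{-1/2}\operatorname{cas}(n\mu)$, $n\in\mathbb Z$, form a real orthonormal basis of $L^2(I)$.

**Crossing fronts.** Use $(H_n)$, ordered by $|n|$.

**Flat fronts.** Rescale $h$ affinely and modify it outside a neighborhood of a compact interval containing $\varphi(K)$, so that it becomes an increasing diffeomorphism of $[0,2\pi]$. Use the basis $\sqrt{h'}\,(H_n\circ h)$, ordered by $|n|$.

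The unitary change of variable $\mu\mapsto h(\mu)$ turns $u$ into a front field of the same order with phase $h\circ\varphi$, because $(\mu-\varphi)/(h(\mu)-h(\varphi))$ is smooth and positive. In the upper bounds we may therefore assume that $h$ is the identity and that $\nabla_x\varphi_t=0$ near $K$.

**Curved fronts.** For $m\in\mathbb Z$, put

$$
a_m=m|m|-\tfrac12,\qquad \ell_m=a_{m+1}-a_m=|2m+1|,\qquad \eta_m=\tfrac12\max(|m|,1).
$$

Fix a smooth real $\beta_0$ that equals $0$ on $(-\infty,-1]$, equals $1$ on $[1,\infty)$, and satisfies $\beta_0(r)^2+\beta_0(-r)^2=1$. For $0\le l<\ell_m$, define

$$
g_m(\xi)=\beta_0\Big(\frac{\xi-a_m}{\eta_m}\Big)\beta_0\Big(\frac{a_{m+1}-\xi}{\eta_{m+1}}\Big),\qquad c_{m,l}=\frac{\pi(l+\frac12)}{\ell_m},
$$

$$
\psi_{m,l}=\sqrt{2/\ell_m}\,\sum_{n\in\mathbb Z}g_m(n)\cos\big(c_{m,l}(n-a_m)\big)H_n . \tag{4.1}
$$

The $a_m$ are half-integers and $\eta_m+\eta_{m+1}\le\ell_m$. Under these conditions the coefficient sequences in (4.1) form an orthonormal basis of $\ell^2(\mathbb Z)$, the discrete local cosine basis [14, Section 8.4]. The change of basis consists of disjoint plane rotations about the points $a_m$, followed by a type-IV cosine transform on each block. Together with an FFT, it computes the coefficients of a trigonometric polynomial of degree $n$ in $O(n\log n)$ operations.

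Order (4.1) by $\ell_m$. The $j$-th function then has $\ell_m^2\asymp j$. In all three constructions, every frequency $n$ present in $\psi_j^*$ satisfies $\langle n\rangle\asymp j$.

### 4.2 Time Regularity of the Slices

**Lemma 4.1 (demodulation).** Each slice $u_1[\psi_j^*]$ is the real part of a sum of a bounded number of terms $e^{i\Theta(t)}S(x,t)$, where $\Theta$ is real and

$$
|\partial_t^NS(z)|\lesssim j^{\theta N}e_j(z)\qquad\text{for all }N\ge0.
$$

The functions $e_j$ are supported in $K$ and satisfy

$$
\|e_j\|^2\lesssim j^{-2s-1},\qquad \sup_z\sum_{j\ge\Lambda}e_j(z)^2\lesssim\Lambda^{-2s}. \tag{4.2}
$$

The constants depend on $\sigma$ only through $K$ and (2.2).

*Proof.* By a finite partition of unity, we may assume that $\sigma$ is supported in a small box in $z$.

In the crossing and flat cases, the slice is $\operatorname{Re}((1+i)e^{-in\varphi}\sigma(z,n))$ with $\langle n\rangle\asymp j$. Take $e_j=j^{-s-1/2}\mathbf 1_K$. For crossing fronts, take $\Theta=0$. For flat fronts, write $\varphi=\alpha(x)+\beta(t)$ on the box and take $\Theta=-n\beta$. The claims follow from (2.2).

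In the curved case, extend $F$ from the box to a smooth function with bounded derivatives that is $2\pi$-periodic in $\mu$. Put $\ell=\ell_m$ and $n_*=m|m|$. Expanding the cosine in (4.1), the slice is the real part of a combination, with bounded coefficients, of

$$
e^{-in_*(\varphi-c)}B(z,\varphi-c),\qquad c=\pm c_{m,l},
$$

where

$$
B(z,y)=\ell^{-1/2}\sum_ng_m(n)\sigma(z,n)e^{-i(n-n_*)y}.
$$

The sum has $O(\ell)$ terms, on which $|n-n_*|\lesssim\ell$ and $\langle n\rangle\asymp\ell^2$. By (2.2), the $N$-th difference in $n$ of $g_m(n)(n-n_*)^p\partial_t^r\sigma(z,n)$ is $O(\ell^{-2s-1+p-N})$. Summation by parts gives

$$
|\partial_t^r\partial_y^pB(z,y)|\le C_{r,p,N}\,\ell^{-2s-1/2+p}(1+\ell|y|_{\mathbb T})^{-N}.
$$

Define

$$
\Theta(t)=-n_*\int_0^tF(t',c)\,dt',\qquad \Xi=n_*(\varphi-c)+\Theta,\qquad S=e^{-i\Xi}B(z,\varphi-c),
$$

and let $\rho_c=1+\ell|\varphi-c|_{\mathbb T}$. By (2.3),

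$$
|\partial_t\Xi|=|n_*|\,|F(t,\varphi)-F(t,c)|\lesssim\ell^2|\varphi-c|_{\mathbb T}\le\ell\rho_c .
$$

For $r\ge2$ we have $|\partial_t^r\Xi|\lesssim\ell^2\le(\ell\rho_c)^r$. Hence $|\partial_t^re^{-i\Xi}|\lesssim(\ell\rho_c)^r$ for every $r$. The decay of $B$ absorbs the powers of $\rho_c$, leaving

$$
|\partial_t^NS|\lesssim\ell^N\ell^{-2s-1/2}\rho_c^{-1}.
$$

Take $e_j=\ell^{-2s-1/2}(\rho_{c_{m,l}}^{-1}+\rho_{-c_{m,l}}^{-1})\mathbf 1_K$. Since $\varphi_t\ne0$, we have $\int_K\rho_c^{-2}\lesssim\ell^{-1}$, which gives the first bound in (4.2). The centers $c_{m,l}$ have spacing $\pi/\ell$, so the sum of $e_j(z)^2$ over block $m$ is $O(\ell_m^{-4s-1})$. Summing over $\ell_m\gtrsim\Lambda^{1/2}$ gives the second bound. $\square$

### 4.3 Proof of Theorem 3.1(a)

Expand each $S$ in a Fourier series in $t$, on a fixed interval containing the time support of $u$. Truncation at frequency $L$ gives rank $O(L)$ and error $O((j^\theta/L)^N\|e_j\|)$. Multiplication by $e^{i\Theta(t)}$ preserves rank. Taking real parts and adding the pieces increases rank by a bounded factor. The slices $u_0[\psi_j^*]$ can be treated in the same way, since they and their time derivatives decay faster than every power of $j$. Thus

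$$
\operatorname{tail}_r(u[\psi_j^*])\lesssim j^{-s-1/2}(1+r/j^\theta)^{-N}\qquad(r\ge0). \tag{4.3}
$$

If $\theta=0$, summing the squares gives $E_k\lesssim k^{-N}$. If $\theta>0$, take $N>s/\theta$ to obtain

$$
E_k^2\lesssim\sum_{j\le k^{1/\theta}}j^{-2s-1}(j^\theta/k)^{2N}+\sum_{j>k^{1/\theta}}j^{-2s-1}\lesssim k^{-2s/\theta}.
$$

For implicit rank, give slice $j\le\Lambda$ the rank $\lceil j^\theta(\Lambda/j)^{1/2}\rceil$, and discard the others. The total rank is $O(\Lambda^{1+\theta})$. For $N>2s$, the squared error is at most a constant times

$$
\sum_{j\le\Lambda}j^{-2s-1}(j/\Lambda)^N+\sum_{j>\Lambda}j^{-2s-1}\lesssim\Lambda^{-2s}.
$$

Choose $\Lambda$ to be a small multiple of $R^{1/(1+\theta)}$. $\square$

*Remark.* The analysis of (4.1) used only (2.3), which always holds when $d=1$. In one space dimension, this single basis therefore gives $E_k\lesssim k^{-2s}$ for every finite sum of front fields of order $s$.

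## 5. Optimality of the Transformations

We first show that every high-frequency slice has its energy spread over many singular values. We then isolate one frequency band by operations that do not increase rank.

### 5.1 A Schatten-Norm Estimate

Let $z_0$ be the point in Definition 2.4, or any point of $\Omega_0$ in the flat case.

**Lemma 5.1 (spreading of singular values).** There is a box $U$ around $z_0$ with the following property. Let $a\in C_c^\infty(U)$ be real, let $\lambda\ge1$, and let $f$ be a trigonometric polynomial with no frequencies in $(-\lambda,\lambda)$. Then $T=a\cdot(f\circ\varphi)$ satisfies

$$
\|T\|_{\mathsf S_4}^4\le C_a\,\lambda^{-\theta}\|f\|^4 .
$$

*Proof.* For $\theta=0$, use $\|T\|_{\mathsf S_4}\le\|T\|\lesssim\|f\|$.

For the other cases, let $f_1$ be the periodic primitive of $f$ with mean zero, and put $g=|f|+\lambda|f_1|$. Then $\|g\|\le2\|f\|$. If $W$ is smooth and supported in a bounded interval $Q$, the trivial estimate and one integration by parts give

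$$
\Big|\int f(y+\omega q)W(q)\,dq\Big|\le\frac{2\|W\|_{C^1}}{1+\lambda|\omega|}\int_Qg(y+\omega q)\,dq. \tag{5.1}
$$

The same bound holds for $\bar f$. By (2.1), we must estimate $\iint|\Gamma|^2\,dt\,dv$, where

$$
\Gamma(t,v)=\int a(x,t)a(x,t+v)\,\overline{f(\varphi(x,t))}\,f(\varphi(x,t+v))\,dx .
$$

Below, $y$ ranges over a fixed bounded interval.

*Crossing fronts.* Put $y=\varphi(x,t)$ and $q=\int_0^1\varphi_t(x,t+rv)\,dr$, so that $\varphi(x,t+v)=y+vq$. The $x$-gradients of $y$ and $q$ are independent at $(z_0,0)$. For small $U$, we can therefore replace two spatial coordinates by $(y,q)$ and integrate out the others. This gives

$$
\Gamma(t,v)=\iint\overline{f(y)}\,f(y+vq)\,W(y,q,t,v)\,dy\,dq
$$

with $W\in C_c^\infty$ independent of $f$. By (5.1) and Cauchy–Schwarz in $y$, we have $|\Gamma|\lesssim(1+\lambda|v|)^{-1}\|f\|^2$. Squaring and integrating gives $\lambda^{-1}\|f\|^4$.

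*Curved fronts.* Write the solution of $\dot\mu=F(t,\mu)$ that starts from $y$ at time $t$, evaluated at time $t+v$, as $y+vG(t,v,y)$. The function $G$ is smooth, and $G(t,0,y)=F(t,y)\ne0$. Replace one spatial coordinate by $y=\varphi(x,t)$ and integrate out the others. By (2.3),

$$
\Gamma(t,v)=\int\overline{f(y)}\,f\big(y+vG(t,v,y)\big)A(t,v,y)\,dy,
$$

where $A$ is real, smooth, and supported near $(t_0,0,\varphi(z_0))$.

Expand $|\Gamma|^2$ using the integration variables $y$ and $y+w$. Then replace $(v,t)$ by

$$
p=vG(t,v,y),\qquad q=\frac{G(t,v,y+w)-G(t,v,y)}{w\,G(t,v,y)} .
$$

The quotient extends smoothly to $w=0$. At $v=w=0$ we have $p_v=F$, $p_t=0$, and $q=\partial_\mu\log|F|$. The Jacobian there is

$$
\frac{\partial(p,q)}{\partial(v,t)}=F\,\partial_t\partial_\mu\log|F|,
$$

which is nonzero near $(t_0,\varphi(z_0))$. For small $U$, the map $(y,w,v,t)\mapsto(y,w,p,q)$ is thus a diffeomorphism on a neighborhood of the support. Since $vG(t,v,y+w)=p+wpq$, we obtain

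$$
\|T\|_{\mathsf S_4}^4=\int\overline{f(y)}\,f(y+w)\,f(y+p)\,\overline{f(y+w+p+wpq)}\;W\,dy\,dw\,dp\,dq,
$$

with $W\in C_c^\infty$ independent of $f$. After shrinking $U$, its support lies in a box where $|w|,|p|\le\varepsilon$ and $\varepsilon|q|\le\frac12$.

Applying (5.1) in $q$ bounds this expression by a constant times

$$
\int_{\text{box}}\frac{|f(y)|\,|f(y+w)|\,|f(y+p)|\,g(y+w+p+wpq)}{1+\lambda|wp|}\,dy\,dw\,dp\,dq .
$$

This integral is symmetric in $w$ and $p$. It suffices to treat $|w|\le|p|$, where the denominator is at least $1+\lambda w^2$.

The argument of $g$ is affine in $p$ with slope $1+wq\in[\frac12,\frac32]$. Cauchy–Schwarz in $p$ therefore bounds the integral of the last two factors by $C\|f\|^2$. Cauchy–Schwarz in $y$ does the same for the first two. What remains is

$$
\int(1+\lambda w^2)^{-1}dw\le\pi\lambda^{-1/2}. \qquad\square
$$

### 5.2 Localization and Proof of Theorem 3.1(b)

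Shrink $U$ so that its sides are shorter than $2\pi$, its closure lies in $\Omega_0$, and $\varphi_t/\varphi_t(z_0)\in[\frac12,2]$ on it. Fix a nonzero product cutoff $\chi(z)=\chi_1(x)\chi_2(t)$ in $C_c^\infty(U)$ with $0\le\chi\le1$. Let $P$ be the orthogonal projection onto the time frequencies $\omega$ with

$$
-\omega/\varphi_t(z_0)\in[\lambda/4,\,8\lambda].
$$

The map $S\mapsto P\chi S$ is a contraction and does not increase rank. It also commutes with taking transformed slices.

Fix $\zeta\in C_c^\infty(1/32,64)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[1/16,32]$. Define

$$
D_\xi(z)=\chi(z)\sigma(z,\xi)e^{-i\xi\varphi(z)},\qquad u_\lambda=(2\pi)^{-1/2}\sum_n\zeta(n/\lambda)D_n(z)e^{in\mu}.
$$

**Lemma 5.2 (isolating a frequency band).** For large $\lambda$,

$$
\|P\chi u-Pu_\lambda\|\lesssim\lambda^{-N},\qquad\|Pu_\lambda\|^2\ge c_0\lambda^{-2s},
$$

where $c_0>0$ does not depend on $\lambda$.

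*Proof.* The time Fourier transform of $D_\xi$ at $\omega$ has phase $-(\xi\varphi+\omega t)$. We have $|\xi\varphi_t+\omega|\gtrsim|\xi|+|\omega|$ on $U$ in each of two situations:

- $\omega$ lies in the band of $P$ and $\xi\notin[\lambda/16,32\lambda]$;
- $\omega$ lies outside the band and $\xi\in[\lambda,2\lambda]$.

Repeated integration by parts in $t$, followed by Plancherel's theorem, gives

$$
\begin{aligned}
\|PD_\xi\|&\lesssim(\lambda+|\xi|)^{-N}&&\text{for }\xi\notin[\lambda/16,32\lambda],\\
\|D_\xi-PD_\xi\|&\lesssim\lambda^{-N}&&\text{for }\xi\in[\lambda,2\lambda].
\end{aligned} \tag{5.2}
$$

Smoothness gives $\|P\chi u_0\|\lesssim\lambda^{-N}$. Lemma 2.3 gives $\|D_\xi\|^2\gtrsim\lambda^{-2s-1}$ for $\xi\in[\lambda,2\lambda]$. Both claims now follow from Parseval's identity in $\mu$. $\square$

*Proof of Theorem 3.1(b).* Put

$$
c_{j,n}=(2\pi)^{-1/2}\int_I\psi_je^{in\mu}\,d\mu,\qquad\varepsilon_j=\sum_{\lambda/32\le n\le64\lambda}|c_{j,n}|^2 .
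$$

Definition 2.1 implies $\varepsilon_j\le\|\psi_j\|^2\le\kappa^2$ and $\sum_j\varepsilon_j\le64\kappa^2\lambda$.

Choose a real $a\in C_c^\infty(U)$ equal to $1$ on $\operatorname{supp}\chi$. A Fourier expansion in $z$ gives

$$
\chi(z)\sigma(z,n)=a(z)\sum_{r\in\mathbb Z^{d+1}}\sigma_r(n)e^{ir\cdot z},\qquad|\sigma_r(n)|\lesssim\langle r\rangle^{-d-2}\langle n\rangle^{-s-1/2}.
$$

Consequently,

$$
u_\lambda[\psi_j]=\sum_re^{ir\cdot z}a\cdot(f_{j,r}\circ\varphi),\qquad f_{j,r}(y)=\sum_n\zeta(n/\lambda)\sigma_r(n)c_{j,n}e^{-iny}.
$$

The factor $e^{ir\cdot z}$ is a product of unimodular functions of $x$ and of $t$, so it preserves singular values. Lemma 5.1, with $\lambda/32$ in place of $\lambda$, and the triangle inequality yield

$$
\|u_\lambda[\psi_j]\|_{\mathsf S_4}^2\lesssim\lambda^{-2s-1-\theta/2}\varepsilon_j . \tag{5.3}
$$

Let $X$ be any approximation, and put $k_j=\operatorname{rank}X[\psi_j]$. The projection $P$ does not increase the Schatten norm. By Definition 2.1, (2.1), Lemma 5.2, and (5.3),

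$$
\kappa^2\|Pu_\lambda-P\chi X\|^2\ \ge\ \sum_j\operatorname{tail}_{k_j}(Pu_\lambda[\psi_j])^2\ \ge\ \lambda^{-2s}\Big(c_0-C\lambda^{-1-\theta/2}\sum_j\sqrt{k_j}\,\varepsilon_j\Big).
$$

If every $k_j\le k$, the last sum is at most $64\kappa^2\sqrt k\,\lambda$. If instead $\sum_jk_j\le R$, Cauchy–Schwarz bounds it by $8\kappa^2\sqrt{R\lambda}$.

Take $\lambda=C_\kappa k^{1/\theta}$ in the first case, when $\theta>0$, and $\lambda=C_\kappa R^{1/(1+\theta)}$ in the second. For large $C_\kappa$, the parenthesis is at least $c_0/2$. Therefore

$$
\|u-X\|\ge\|P\chi(u-X)\|\ge\kappa^{-1}\sqrt{c_0/2}\,\lambda^{-s}-O(\lambda^{-N}).
$$

Fix $N>s$ and enlarge $C_\kappa$ to absorb the remainder. $\square$

### 5.3 Proof of Proposition 3.3

Lemma 5.2 does not use the type of the front, so it applies near any $z_0\in\Omega_0$.

**(a)** Summation by parts gives $|u_\lambda|\lesssim\lambda^{1/2-s}(1+\lambda|\mu-\varphi|_{\mathbb T})^{-2}$. Since $\varphi_t$ and $\nabla_x\varphi$ do not vanish, the integral of $|u_\lambda|$ over either $x$ or $t$ is $O(\lambda^{-1/2-s})$. By Schur's test, the same bound holds for the operator norm of $u_\lambda(\cdot,\mu)$. Hence

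$$
\int_I\operatorname{tail}_k(Pu_\lambda(\cdot,\mu))^2\,d\mu\ge c_0\lambda^{-2s}-Ck\lambda^{-2s-1}.
$$

Take $\lambda$ to be a large multiple of $k$. The claim follows from Lemma 5.2, because $\operatorname{tail}_k$ is $1$-Lipschitz and is not increased by $P\chi$.

**(b)** Localize near a point where $\nabla_x\varphi_t\ne0$. Each listed basis has $\gtrsim\lambda$ elements of the form

$$
\psi=\alpha e^{-i\xi\mu}+\alpha'e^{i\xi\mu},\qquad\xi\in[\lambda,2\lambda],\quad|\alpha|\asymp1,\quad|\alpha'|\lesssim1 .
$$

By (5.2), $P\chi u[\psi]=\sqrt{2\pi}\,\alpha D_\xi+O(\lambda^{-N})$.

For $S=D_\xi$, the inner integral in (2.1) has phase $-\xi vq$, where $q=\int_0^1\varphi_t(x,t+rv)\,dr$ has nonzero $x$-gradient. Integration by parts bounds that integral by $C\lambda^{-2s-1}(1+\lambda|v|)^{-1}$. Thus $\|D_\xi\|_{\mathsf S_4}^2\lesssim\lambda^{-2s-3/2}$.

By (2.1), each of these slices satisfies $\operatorname{tail}_r(u[\psi])^2\gtrsim\lambda^{-2s-1}$ whenever $r\le c\lambda$. Take $\lambda$ to be a large multiple of $k$, or of $\sqrt R$. At least half of these slices then receive rank at most $c\lambda$, so the squared error is $\gtrsim\lambda^{-2s}$. $\square$

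## 6. Applications to Wave Problems

We give an example of each type, return to the wave equation of [17], and then remove the smooth parameter window.

### 6.1 Examples

In each example, we multiply the solution by a smooth window around a point of the front and rescale the parameter interval affinely. All three fronts are jumps.

**Example 6.1 (unknown speed: flat).** The benchmark of Greif and Urban [6] is $u_{tt}=\mu^2u_{xx}$ with a step as initial data. Its right-moving front has $\varphi=x/t$, which is flat with $h=\log$. The optimal error is superalgebraic. Since $\varphi_{xt}\ne0$, the identity, Fourier, and cosine transforms all have error $\gtrsim k^{-1/2}$.

**Example 6.2 (heterogeneous medium: curved).** Consider $(\tau'(x)+\mu)u_t+u_x=0$ for $x>0$, with positive slowness $\tau'+\mu$ and an inflow signal that jumps at $t=0$. Here $\varphi=(t-\tau(x))/x$, and

$$
\gamma=\frac{\varphi_{xt}}{\varphi_x\varphi_t}=\frac1{\tau'(x)+\varphi}.
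$$

As in Lemma 2.5, the front is curved where $d\gamma\wedge d\varphi\ne0$, which is where $\tau''\ne0$. The optimal error is of order $k^{-1}$, and (4.1) attains it without knowledge of $\tau$.

**Example 6.3 (unknown source position: crossing).** A source at $\mu\mathbf e_1\in\mathbb R^3$, switched on at time zero, produces the wave $\mathbf 1_{t>r}/(4\pi r)$, where $r=|x-\mu\mathbf e_1|$. One branch of its front is

$$
\varphi=x_1-\sqrt{t^2-x_2^2-x_3^2}.
$$

The first component of $\nabla_x\varphi$ is $1$. Off the $x_1$-axis, $\nabla_x\varphi_t$ is nonzero and has first component $0$. The front is crossing, so no well-conditioned algebra improves the rate $k^{-1/2}$.

### 6.2 The Mellin Algebra for Wave Speed

Example 6.1 reflects a scaling symmetry, and the Mellin transform diagonalizes scalings. This gives a result that needs no regularity of the solution, so it allows reflections and caustics. For $0<\mu_0<\mu_1$, put $\Delta=\log(\mu_1/\mu_0)$ and $\omega_n=2\pi n/\Delta$. The real Mellin basis $\Psi_{\rm Mel}$ of $L^2(\mu_0,\mu_1)$ is

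$$
\psi_n(\mu)=(\Delta\mu)^{-1/2}\operatorname{cas}(\omega_n\log\mu),\qquad n\in\mathbb Z.
$$

**Theorem 6.4 (arbitrary media and initial data).** Let $L\ge0$ be self-adjoint on a real Hilbert space, which takes the place of $L^2(\mathbb R^d)$. Let $u$ be the mild solution of

$$
u_{tt}+\mu^2Lu=0,\qquad u(0)=f,\quad u_t(0)=g,\qquad0<t<T.
$$

For every real weight $w\in C_c^\infty(\mu_0,\mu_1)$ and every $N$,

$$
E_k(wu,\Psi_{\rm Mel})\le C\,k^{-N}(\|f\|+\|g\|),
$$

where $C$ is independent of $L$, $f$, and $g$.

*Proof.* By the spectral theorem, $u=G_0(\mu t)+t\,G_1(\mu t)$, where

$$
G_0(r)=\cos(r\sqrt L)f,\qquad G_1(r)=\frac{\sin(r\sqrt L)}{r\sqrt L}\,g.
$$

These functions are continuous and bounded in norm by $\|f\|$ and $\|g\|$. Multiplication by $t$ is bounded and preserves rank. It therefore suffices to treat $w(\mu)G(\mu t)$ with $\sup\|G\|\le1$.

Put $\tau=\log t$ and $W(y)=e^{y/2}w(e^y)$. The $n$-th slice is $\operatorname{Re}((1+i)e^{i\omega_n\tau}Y_n(\tau))$, where

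$$
Y_n(\tau)=\Delta^{-1/2}\int W(y-\tau)G(e^y)e^{-i\omega_ny}\,dy .
$$

Derivatives in $\tau$ fall only on $W$, which is supported in an interval of length $\Delta$. Parseval's identity gives $\sum_n\|Y_n^{(N)}(\tau)\|^2\le\|W^{(N)}\|^2$ for all $\tau$ and all $N\ge0$.

Divide $[\log T-\sqrt k,\log T]$ into $k$ intervals of length $k^{-1/2}$. On each, replace $Y_n$ by its Taylor polynomial of degree $N-1$. Use zero at earlier times. The resulting real slices have rank at most $2Nk$. Since $dt=e^\tau d\tau$, their total squared error is $O(k^{1/2-N}+e^{-\sqrt k})$. As $N$ is arbitrary, the theorem follows. $\square$

The wave problem in [17, Section 4.4] has this form, with $c=\mu^2$. So does its spatial finite element discretization, with a bound that is uniform in the mesh.

### 6.3 Sharp Parameter Windows

The experiment in [17] samples a parameter interval without a smooth weight. A front that reaches an endpoint then contributes an additional term to our upper bound.

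**Proposition 6.5 (sharp windows).** Let $u$ be a curved or flat front field of order $s$, and let $J\subset I$ be an interval. Then

$$
E_k(u\mathbf 1_J,\Psi^*)\lesssim k^{-s/\theta}+k^{-s-1/2}.
$$

For every type, the lower bounds of Theorem 3.1 hold for $u\mathbf 1_J$ if $\varphi(z_0)$ lies in the interior of $J$.

The proof is in Appendix B. For a curved jump, the optimal error is therefore still of order $k^{-1}$. For a flat jump it is $O(k^{-1})$, and we do not know whether this bound is sharp.

## 7. Conclusions

For a moving front, the benefit of optimizing the tensor algebra is determined by the curves along which sensors observe the front. If the curves cross, no well-conditioned algebra improves the exponent. If they solve a nonseparable differential equation, the optimal algebra exactly doubles it. If the equation is separable, convergence is superalgebraic. Explicit transformations attain these rates, so learning can improve the algebraic rates only by constant factors. The wave-packet and Mellin bases are natural starting points for $\star_{\mathbf M}$-optimization.

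Our results concern the representation of snapshots. Each transformed slice has its own spatial basis, so they do not contradict lower bounds on Kolmogorov widths, and they do not by themselves provide an online reduced model. Building such a model remains open. So do the cases of several parameters and of fronts that violate the nondegeneracy conditions in Definition 2.2.

## Appendix A. Proof of Lemma 2.3

Substituting $\mu=\varphi(z)+r$ gives

$$
\sigma(z,\xi)=(2\pi)^{-1/2}\int_0^\infty b(z,\varphi(z)+r)\,r^{s-1/2}e^{-i\xi r}\,dr.
$$

For $p>0$ and $g$ in a bounded set of Schwartz functions on $[0,\infty)$,

$$
\Big|\int_0^\infty g(r)r^{p-1}e^{-i\xi r}\,dr\Big|\lesssim\langle\xi\rangle^{-p}. \tag{A.1}
$$

Indeed, for $|\xi|\ge1$, split the integral smoothly at $r\asymp1/|\xi|$. The inner part is $O(|\xi|^{-p})$. After $N>p$ integrations by parts, the outer part is at most $C|\xi|^{-N}\int_{1/|\xi|}^\infty r^{p-1-N}dr\lesssim|\xi|^{-p}$.

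Differentiating $\sigma$ under the integral and applying (A.1) proves (2.2). Next, write

$$
b(z,\varphi(z)+r)=b(z,\varphi(z))e^{-r}+r\,g_z(r),
$$

where the $g_z$ form a bounded set of Schwartz functions. The first term can be integrated exactly, and (A.1) applies to the second. Thus

$$
\sigma(z,\xi)=(2\pi)^{-1/2}\,\Gamma(s+\tfrac12)\,b(z,\varphi(z))\,(1+i\xi)^{-s-1/2}+O(\langle\xi\rangle^{-s-3/2}),
$$

where $\Gamma$ is the gamma function. This proves the lower bound. $\square$

## Appendix B. Proof of Proposition 6.5

**Lower bounds.** Shrink $U$ so that $\varphi(\overline U)$ lies in the interior of $J$. Then $\chi u\mathbf 1_{I\setminus J}$ has bounded time derivatives of every order, so its image under $P$ has norm $O(\lambda^{-N})$. Lemma 5.2 therefore holds for $u\mathbf 1_J$ with the same $u_\lambda$, and the proof of Theorem 3.1(b) is unchanged.

**Upper bound.** In the flat case, first change variables as in Section 4.1. Fix $\zeta_0\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. Split $u_1=u_{\rm lo}+u_{\rm hi}$ by replacing $\sigma(z,n)$ with $\zeta_0(n/k)\sigma$ and $(1-\zeta_0(n/k))\sigma$. Both symbols satisfy (2.2) uniformly in $k$. It suffices to construct an approximation of $t$-rank $O(k)$.

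*Low frequencies.* For $|n|\le2k$ and $|\omega|\ge Ck$, integration by parts bounds the time Fourier coefficients of $\sigma(z,n)e^{-in\varphi}$ by $O(|\omega|^{-N})$. Projecting $(u_0+u_{\rm lo})\mathbf 1_J$ onto $O(k)$ time modes thus leaves an error smaller than every power of $k$. The result has $t$-rank $O(k)$ in every basis.

*Moving the cutoff.* Mollify $\mathbf 1_J$ with a nonnegative kernel supported in $[-1/k,1/k]$ to obtain $\zeta_1$, with $|\zeta_1^{(r)}|\lesssim k^r$. Put $D(z)=\operatorname{dist}(\varphi(z),\partial J)$.

For $z\in K$ and $\mu\in I$, we have $|1-e^{i(\mu-\varphi)}|\asymp|\mu-\varphi|$. Parseval's identity, applied to the symbol of $u_{\rm hi}$ and to its first difference in $n$, gives

$$
\int_I(1+k|\mu-\varphi|)^2|u_{\rm hi}|^2\,d\mu\lesssim k^{-2s}.
$$

The difference $\mathbf 1_J(\mu)-\zeta_1(\varphi)$ vanishes unless $D\le1/k$ or $D\le|\mu-\varphi|$. Hence

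$$
\|(\mathbf 1_J-\zeta_1\circ\varphi)u_{\rm hi}\|^2\lesssim k^{-2s}\int_K(1+kD)^{-2}\,dz\lesssim k^{-2s-1}.
$$

*High frequencies.* It remains to approximate $(\zeta_1\circ\varphi)u_{\rm hi}$. Its slices vanish unless $j\gtrsim k$. Discard those with $j^\theta>k$. This costs $O(k^{-2s/\theta})$ in squared error, and nothing if $\theta=0$.

Apply Lemma 4.1 to $u_{\rm hi}$. For the remaining slices, the product rule gives

$$
\big|\partial_t^N\big((\zeta_1\circ\varphi)S\big)\big|\lesssim\big(j^{\theta N}+k^N\mathbf 1_{D\le1/k}\big)e_j .
$$

Truncate in time at frequency $k$, as in Section 4.3. The set $\{z\in K:D\le1/k\}$ has measure $O(1/k)$. By (4.2), for large $N$ the total squared error is at most a constant times

$$
\sum_{j^\theta\le k}(j^\theta/k)^{2N}j^{-2s-1}+\int_{D\le1/k}\sum_{j\gtrsim k}e_j(z)^2\,dz\ \lesssim\ k^{-2s/\theta}+k^{-2s-1}. \qquad\square
$$
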